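# Seed-by-Seed Hardness of Range-Summation for Polynomials over Primes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sketch can absorb a range of keys quickly when its random variables can be summed over that range quickly. The standard source of $k$-wise independent variables is a random polynomial $f$ modulo an $m$-bit prime $p$, whose values are read either as signs or as phases $e^{2\pi i f(x)/p}$. Worst-case hardness says little about this scheme, because the user draws the seed $f$ and is free to reject it or preprocess it. We prove lower bounds that hold for each seed separately and survive unlimited preprocessing into polynomial space. (a) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no choice of seeds of degree between $m^{\epsilon}$ and $m^{1/4}$, for fixed $\epsilon>0$, allows *interval* sums of the signs (exactly) or of the phases (within $1/4$) in time polynomial in $m$. (b) Unless #P has polynomial-size circuits, sums over *arithmetic progressions* are intractable for all seeds of degree between $2$ and $m^{1/4}$ in the case of signs, and between $3$ and $m^{1/4}$ in the case of phases. For phases this holds even with error $\sqrt N$ on $N$ terms. The degrees $2$ and $3$ cannot be lowered. (c) As a tool for (a), we show without unproved hypotheses that counting the integers of an interval that survive a sieve by polynomially small primes is #P-hard under randomized reductions. For intervals and constant degree we obtain hardness only for worst-case seeds.

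## 1. INTRODUCTION

AMS-sketches [3] summarize a relation by adding one pseudo-random variable for each tuple. In spatial joins, histogram construction and $L^1$ estimation, a single input item stands for exponentially many keys. These applications need *fast range-summable* variables, whose sum over a range costs time polynomial in the length of a key.

Rusu and Dobra [16] asked which of the standard generating schemes have this property. Some specially structured families do: second-order Reed-Muller codes give 7-wise independence [7], and dyadic simulation trees give higher independence on intervals [14]. Here we study the most familiar scheme, a random polynomial of degree less than $k$ modulo a prime.

The negative answer given for this scheme in [16, Theorem 4] rests on the #P-hardness of counting the zeros of cubic polynomials over $GF(2)$ [8]. Hardness of a class does not pass to its individual members, and the conclusion is in fact false for $k=2$ (Section 3). A correct worst-case reduction would still leave the practical question open. The seed is not supplied by an adversary. It is drawn once and kept for the lifetime of the sketch, so an algorithm that handles most seeds after expensive preprocessing would be entirely satisfactory. To rule out such an algorithm, the hard instance must be encoded in the *range alone*, with the polynomial given in advance.

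We show that this can be done for every polynomial in wide ranges of degrees. With $m$ the bit length of the prime, the results are the following.

- **Intervals.** For every seed of degree between $m^\epsilon$ and $m^{1/4}$, exact interval sums of the signs are $\oplus$P-hard, and interval sums of the phases within $1/4$ are NP-hard (Theorem 3). The reductions are non-uniform: they use $O(m)$ bits of advice about the seed.

- **Progressions.** For every seed of degree between $2$ and $m^{1/4}$, exact sums of the signs over arithmetic progressions are #P-hard, again with advice. From degree $3$ on, the same holds for the phases, even with error $\sqrt N$ on $N$ terms (Theorem 2). Smaller degrees are easy. In particular, all but a $1/p$ fraction of the seeds of the 4-wise independent scheme are hard in both readings.

- **Sieving.** Given an interval and allowed residues modulo polynomially small primes, counting the surviving integers is #P-hard under randomized reductions (Proposition 4). The proof needs no form of the Riemann hypothesis.

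The closest earlier results are of three kinds. Manders and Adleman [13] proved that finding a small square root modulo a composite number is NP-hard, and we reuse their encoding. Hiary evaluates quadratic exponential sums in polynomial time [9], and cubic sums with a small cubic coefficient after a precomputation polynomial in the number of terms [10]. Cai, Chen, Lipton and Lu [6] proved that complete cubic sums in many variables are #P-hard. Hardness in the presence of preprocessing goes back to Bruck and Naor [5], who construct particular hard codes. We know of no earlier lower bound that applies to each seed of this scheme.

Section 2 fixes the model and Section 3 treats the easy degrees. Section 4 constructs hard sums with specially chosen coefficients. Section 5 finds these sums inside an arbitrary seed, along progressions. Section 6 treats intervals, which require a different argument, and Section 7 lists what remains open.

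## 2. PRELIMINARIES

We write $e(y)=e^{2\pi i y}$, $\{y\}$ for the fractional part of $y$, and $\|y\|$ for the distance from $y$ to the nearest integer. Let $\sigma(y)=1$ if $\{y\}<1/2$ and $\sigma(y)=-1$ otherwise. The odd primes are $\ell_1<\ell_2<\cdots$. Constants in $O(\cdot)$ are absolute.

### 2.1 Polynomials over Primes

Let $p$ be an odd prime with $m$ bits and let $I=\{0,\dots,p-1\}$. A *seed* is a polynomial $f\in\mathbb F_p[x]$. It generates the *signs* and the *phases*

$$\xi_x=\sigma(f(x)/p),\qquad \zeta_x=e(f(x)/p),\qquad x\in I .$$

Since $\xi_x=(-1)^{2f(x)\bmod p}$, the signs are the low-order-bit scheme of [16] after doubling the seed, which does not change its degree.

For a uniform seed of degree less than $k$, both families are $k$-wise independent. The signs have mean $1/p$ and the phases have mean $0$. The degree is exactly $k-1$ with probability $1-1/p$. For $k\ge2$, a sum of $N$ phases has root mean square $\sqrt N$.

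### 2.2 Range-Summation for a Fixed Seed

A range is an interval or an arithmetic progression contained in $I$, described in binary.

**Definition 1.** *A seed sequence specifies, for every large $m$, an $m$-bit prime $p_m$ and a seed $f_m$. It is fast range-summable over a class of ranges if there are Boolean circuits of size polynomial in $m$ that take a range and output its sum. Sign sums must be exact. For phase sums the permitted additive error will be stated.*

The circuit may depend on the seed in any way. The definition therefore covers algorithms that spend unlimited time choosing a seed and turning it into a table of polynomial size.

### 2.3 Counting Subset Sums

An *instance* consists of positive integers $w_1,\dots,w_n,T$ of total bit length at most $s$. We always take $s$ sufficiently large. Put $W=T+\sum_jw_j\le2^s$, and let $C$ be the number of subsets of the $w_j$ with sum $T$.

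There is a reduction from SAT that preserves the number of solutions [17]. Thus computing $C$ is #P-hard and computing $C\bmod2$ is $\oplus$P-hard. By [19], distinguishing $C=0$ from $C=1$ is NP-hard under randomized reductions.

### 2.4 Analytic Estimates

We use four classical facts.

**(W) Weil's bound [20].** If $G\in\mathbb F_p[x]$ has degree $K$ with $1\le K<p$, then $\left|\sum_{x\in\mathbb F_p}e(G(x)/p)\right|\le(K-1)\sqrt p$.

**(LS) The large sieve [11, Theorem 7.13].** With $\chi$ ranging over the primitive Dirichlet characters of modulus at most $Q$,

$$\sum_\chi\Big|\sum_{1\le h\le H}a_h\chi(h)\Big|^2\le(H+Q^2)\sum_h|a_h|^2 .$$

**(V1) [18, Lemma 4.8].** If $\phi'$ is monotone and $|\phi'|\le1/2$ on $[a,b]$, then $\sum_{a<x\le b}e(\phi(x))=\int_a^be(\phi(x))\,dx+O(1)$.

**(V2) [18, Lemma 4.2].** If $\phi'$ is monotone and $|\phi'|\ge\mu>0$ on $[a,b]$, then $\int_a^be(\phi(x))\,dx=O(1/\mu)$.

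## 3. FAST RANGE-SUMMABLE SEEDS

The easy cases follow from known algorithms. We record them to show that the degree bounds of Section 5 are sharp.

**Proposition 1.** *Over progressions, the signs of a seed of degree at most $1$ can be summed exactly in time polynomial in $m$. The phases of a seed of degree at most $2$ can be summed within $2^{-r}$ in time polynomial in $m$ and $r$.*

PROOF. Restricting to a progression does not raise the degree, so it is enough to sum over $0\le x<N$. The statement about phases is then [9, Theorem 1.1].

For signs, $\sigma(y)=1-2\lfloor2y\rfloor+4\lfloor y\rfloor$, so we need sums of the form

$$S(N,a,b,q)=\sum_{0\le x<N}\lfloor(ax+b)/q\rfloor .$$

Reducing $a$ and $b$ modulo $q$ changes $S$ by an arithmetic series. After this reduction, $S=0$ if $a=0$. Otherwise, counting the same lattice points by rows gives $S(N,a,b,q)=S(\lfloor y/q\rfloor,q,y\bmod q,a)$ with $y=aN+b$. The pair $(a,q)$ follows Euclid's algorithm, so there are $O(m)$ steps. □

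A recursion of this kind is used for distinct counting in [2]. It shows that the case $k=2$ of [16, Theorem 4] does not hold.

## 4. HARD SUMS WITH CHOSEN COEFFICIENTS

In this section the reduction may choose the polynomial, and its coefficients are rational numbers taken modulo $1$.

### 4.1 Two Simulation Lemmas

The first lemma turns a function of small prime period into a polynomial. It uses the idea of modulus-amplifying polynomials [4].

**Lemma 1.** *Given a prime $\ell$, a function $G:\mathbb Z/\ell\to\mathbb Q$ and an integer $r\ge1$, one can compute a rational polynomial $A$ of degree at most $\ell r^2$ such that $\|A(x)-G(x\bmod\ell)\|\le2^{-r}$ for all integers $x$. The time is polynomial in $\ell$, $r$ and the length of $G$.*

PROOF. Let $E_j(x)=\big(1-(x-j)^{(\ell-1)r}\big)^r$. If $x\equiv j\pmod\ell$, then $E_j(x)\equiv1\pmod{\ell^r}$. Otherwise $E_j(x)\equiv0\pmod{\ell^r}$ by Fermat's theorem. Take $A=\sum_{j=0}^{\ell-1}\ell^{-r}\lfloor\ell^rG(j)\rfloor E_j$. □

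The second lemma stores all the coefficients of a polynomial in the digits of one number, by the usual construction for lacunary sequences.

**Lemma 2.** *Let either $\rho=3/2$ and $d\ge1$, or $\rho=d\in\{2,3\}$. Given a rational polynomial $P$ of degree at most $d$ and integers $H\ge1$ and $B\ge2H$, one can compute a rational $t\in[B^d/3,\,4(6B)^d]$ such that*

$$\big\|t(1+h/B)^\rho-P(h)\big\|\le5(6H)^{d+1}/B\qquad(h=0,1,\dots,H).$$

*The time is polynomial in $d$ and the input length.*

PROOF. Write $P(h)=\sum c_ih^i$ and $b_i=\binom\rho i$. We have $|b_i|\le3$ for all $i$. We also have $|b_i|\ge6^{-i}$ for $i\le d$, because $|\rho-i|/(i+1)\ge1/6$ for $i<d$.

For $i=d,d-1,\dots,0$, choose $t_i$ with $B^i/|b_i|\le t_i<2B^i/|b_i|$ and

$$(t_i+\dots+t_d)\,b_i/B^i\equiv c_i\pmod1 .$$

Each partial sum has the form $(c_i+\text{integer})B^i/b_i$, so it has polynomial length. The total $t=\sum t_i$ lies in the stated range.

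Since $\sum_{j<i}t_j\le4(6B)^{i-1}$, we get $\|tb_i/B^i-c_i\|\le2\cdot6^i/B$. In the binomial series of $t(1+h/B)^\rho$, the terms with $i\le d$ therefore differ from $P(h)$ by at most $4(6H)^d/B$ modulo $1$. The remaining terms total at most $6t(H/B)^{d+1}\le4(6H)^{d+1}/B$. □

### 4.2 Quadratic Signs

The next lemma is a counting form of the Manders-Adleman encoding [13]. It leaves some freedom in the numbers $u_j$, which Section 6 will use.

**Lemma 3.** *Let $Y\ge8W$, let $q_j\ge8nY$ be a power of $\ell_j$, and let $u_j$ be an integer prime to $q_j$ with*

$$|u_j/q_j-w_j/Y|\le1/(4nY).\tag{1}$$

*Put $M=\prod_jq_j$, $c=\big(\sum_ju_jM/q_j\big)^2\bmod M$, $T'=2T-\sum_jw_j$, and*

$$J=\{v\in\mathbb R:\ |v/M-1-T'/Y|\le1/(2Y)\}\subset[M/2,2M].$$

*Then exactly $C$ integers $v\in J$ satisfy $v^2\equiv c\pmod M$.*

PROOF. The number $c$ is the square of a unit, so it has exactly two square roots modulo each $q_j$. Its square roots modulo $M$ are thus the $2^n$ distinct classes $v\equiv\sum_j\varepsilon_ju_jM/q_j$ with $\varepsilon_j=\pm1$. For such a class, $v/M-T'/Y$ is within $1/(4Y)$, modulo $1$, of

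$$\frac2Y\Big(\sum_{j:\,\varepsilon_j=1}w_j-T\Big)\in[-1/4,1/4].$$

The class meets $J$ exactly when this number is zero. It then meets $J$ once, since $J$ is shorter than $M$. □

Admissible $u_j$ exist, because (1) describes an interval of length at least $4$.

**Proposition 2.** *From an instance one can compute, in polynomial time, integers $N,M$ and rational quadratics $P_+,P_-$ such that*

$$\sum_{0\le x<N}\sigma(P_+(x))-\sum_{0\le x<N}\sigma(P_-(x))=2C .$$

*All the values $P_\pm(x)$ are at distance at least $1/(4M)$ from $\frac12\mathbb Z$.*

PROOF. Apply Lemma 3 with $Y=8W$ and the least admissible $q_j$. Let $v_0,\dots,v_0+N-1$ be the integers of $J$, and put

$$P_\pm(x)=\frac{(v_0+x)^2-c}{M}\pm\frac1{4M}.$$

These values are odd multiples of $1/(4M)$, which gives the distance bound. Since $M$ is odd, a point of $\frac12\mathbb Z$ separates $P_-(x)$ from $P_+(x)$ exactly when $M$ divides $(v_0+x)^2-c$. In that case $\sigma(P_+(x))-\sigma(P_-(x))=2$. □

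### 4.3 Cubic Phases

Phases have no discontinuity to exploit. We first express $C$ as an exponential sum of high degree. Lemma 2 replaces its phase by a $3/2$ power. Van der Corput's transformation (see [10, Section 3]), run from the short sum to the long one, then produces a cubic.

**Proposition 3.** *From an instance one can compute, in polynomial time, an integer $N\ge1$, a rational cubic $P$, and the rational square of a number $A\ge100\sqrt N$ such that*

$$\Big|\,e(1/8)\sum_{0\le x<N}e(P(x))-AC\,\Big|\le A/10 .$$

PROOF. *Step 1: a sum of high degree.* Let $Q=\ell_1\cdots\ell_n$, $Y=c_0nWQ$ and $H=QY$, where $c_0$ is a large integer constant. Define $G_j$ on $\mathbb Z/\ell_j$ by $G_j(0)=0$, $G_j(1)=w_j$, and $G_j=T+1$ elsewhere. The function

$$\Delta(h)=\sum_jG_j(h\bmod\ell_j)-T$$

has period $Q$ and satisfies $|\Delta|<Y$. By the Chinese remainder theorem it has exactly $C$ zeros in each period. Writing $h=r+Qy$ gives

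$$\sum_{0\le h<H}e\Big(\frac{h\Delta(h)}H\Big)=\sum_{0\le r<Q}e\Big(\frac{r\Delta(r)}H\Big)\sum_{0\le y<Y}e\Big(\frac{y\Delta(r)}Y\Big)=YC .$$

By Lemma 1, choose polynomials $A_j$ that are within $1/(nH^3)$ of $G_j/H$ modulo $1$. Then $P_0(h)=h\big(\sum_jA_j(h)-T/H\big)$ is within $H^{-2}$ of $h\Delta(h)/H$ modulo $1$, for $0\le h<H$.

*Step 2: a $3/2$ power.* Let $d=\max(4,\deg P_0)$, which is polynomial in $s$, and let $B=(6H)^{d+3}$. Lemma 2 gives a rational $t\ge B^4/3$ of polynomial length with

$$\sum_{0\le h<H}e\big(t(1+h/B)^{3/2}\big)=YC+O(1).\tag{2}$$

*Step 3: a cubic.* Put

$$L=\frac{3t}{2B},\qquad \nu=\frac{2B}L,\qquad F(x)=Bx-\frac{Bx^3}{3L^2},\qquad x_y=L\sqrt{1+y/B}.$$

Then $F'(x_y)=-y$ and $\nu^{-1/2}\ge B/2$. On $[x_{-1/2},x_{H-1/2}]$ we have

$$|F''(x)+\nu|=\nu\,|x/L-1|\le\nu H/B .\tag{3}$$

Split this interval into the blocks $(x_{h-1/2},x_{h+1/2}]$, for $0\le h<H$. By (3), the parts of a block on either side of $x_h$ have lengths between $1/(4\nu)$ and $1/\nu$.

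On block $h$, let $\phi(x)=F(x)+hx$. At integers $e(\phi(x))=e(F(x))$. Moreover $\phi'$ is monotone, $|\phi'|\le1/2$, and

$$\phi'(x_h)=0,\qquad\phi(x_h)=t(1+h/B)^{3/2}.$$

By (V1), the sum of $e(F(x))$ over the block is $\int e(\phi)+O(1)$.

Let $r_0=H\nu^{-1/2}\le1/(4\nu)$. Where $|x-x_h|>r_0$ we have $|\phi'|\ge\nu r_0/2$, so by (V2) this part of the integral is $O(\nu^{-1/2}/H)$. For $|y|\le r_0$, (3) gives

$$|\phi(x_h+y)-\phi(x_h)+\nu y^2/2|\le H^3/B .$$

Replacing $\phi$ by this quadratic costs $O(r_0H^3/B)=O(\nu^{-1/2}/H)$. By (V2) and Fresnel's integral,

$$\int_{-r_0}^{r_0}e(-\nu y^2/2)\,dy=e(-1/8)\,\nu^{-1/2}+O(\nu^{-1/2}/H).$$

Adding the $H$ blocks and using (2), we obtain

$$e(1/8)\sum_{x_{-1/2}<x\le x_{H-1/2}}e(F(x))=\nu^{-1/2}\big(YC+O(1)\big).$$

This sum has $N\le3H/\nu$ terms. Let $P$ be the translate of $F$ that makes it start at $0$, and let $A=Y\nu^{-1/2}$. Then $A/\sqrt N\ge\sqrt{Y/(3Q)}$. Both claims hold when $c_0$ is large enough. □

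### 4.4 Worst-Case Seeds

Both constructions tolerate small perturbations. Choose an integer polynomial $\lambda=\lambda(s)\ge s$ such that $N\le2^\lambda$ and $4M\le2^\lambda$ in Propositions 2 and 3. Say that a seed $f$ *realizes* one of their polynomials $P$ on the progression $z_0,\dots,z_{N-1}\in I$ if

$$\|f(z_x)/p-P(x)\|\le2^{-2\lambda}\qquad(0\le x<N).\tag{4}$$

Such an error changes none of the signs in Proposition 2, and it changes the sum in Proposition 3 by at most $1$. Hence $C$ can be read off from the exact sign sums for realizations of $P_+$ and $P_-$. It can also be read off from an estimate $\hat S$, within $\sqrt N$, of the phase sum for a realization of the cubic, because

$$|e(1/8)\hat S/A-C|\le1/10+1/50 .$$

**Theorem 1.** *Suppose the prime, the seed and an interval of length $N$ are all part of the input. For each fixed $k\ge3$, summing the signs of seeds of degree less than $k$ is #P-hard. For each fixed $k\ge4$, summing their phases within $\sqrt N$ is #P-hard. The reductions use randomness only to find a prime.*

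PROOF. Take a prime $p$ with $6\lambda+1$ bits and round the coefficients of $P$ to multiples of $1/p$. On $[0,N)$ the error is at most $4N^3/p\le2^{-2\lambda}$, so (4) holds. □

These seeds are very special. The rest of the paper removes the freedom to choose the seed.

## 5. ARBITRARY SEEDS OVER PROGRESSIONS

### 5.1 Patterns Contained in Every Seed

By Weil's bound, the Taylor coefficients of a seed are equidistributed as the base point and the step vary. Every seed therefore contains prescribed patterns on ranges that are short compared with $p$ but still superpolynomially long. Put $X=2^{m^{1/8}}$.

**Lemma 4.** *Let $m$ be sufficiently large, and let $f$ be any seed of degree $K$ with $2\le K\le m^{1/4}$.*

*(a) For every integer $D\in[2,K]$ and every $\delta\in[1/X,1/2]$, there are integers $a$ and $g\ne0$ such that, for all integers $0\le y\le X$, we have $a+gy\in I$ and*

$$\|f(a+gy)/p-\delta y^D\|\le1/X .$$

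*(b) For all real $\theta_0,\dots,\theta_{K-2}$, there are integers $a,g$ such that, for all integers $0\le t,x\le X$, we have $a+gt+x\in I$ and*

$$\Big\|\frac{f(a+gt+x)}p-\frac{f(a+x)}p-t\sum_{i}\theta_ix^i\Big\|\le1/X .$$

PROOF. Write $f(a+y)=\sum_{i=0}^Kf_i(a)y^i$. Since $K<p$, the polynomial $f_i$ has degree exactly $K-i$. Let $\Phi_1,\dots,\Phi_R$ be the following $R\le2K^2$ functions on $\mathbb F_p^2$:

$$a,\qquad g,\qquad f(a),\qquad f_i(a)g^j\quad(1\le j\le i\le K).$$

Give them real targets $\beta_1,\dots,\beta_R$. We require the target of $a$ to be $1/2$, and the targets of $g$ and $f_Kg$ to be $0$. The other targets are arbitrary. With $\eta=2^{-m^{2/5}}$, we claim that some pair $(a,g)$ satisfies

$$\|\Phi_r(a,g)/p-\beta_r\|\le\eta\qquad(1\le r\le R).\tag{5}$$

Let $A=\lfloor\eta p/2\rfloor$, and define $\tau(y)=\max(0,1-|y|/A)$ on centered residues modulo $p$. Up to a positive factor, $\tau$ is the autocorrelation of an interval. Hence $\tau(y)=\sum_h\hat\tau(h)e(hy/p)$ with

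$$\hat\tau\ge0,\qquad\sum_h\hat\tau(h)=1,\qquad\hat\tau(0)=A/p\ge\eta/4 .$$

Let $y_r$ be an integer nearest to $\beta_rp$. For uniform $(a,g)$,

$$\mathbb E\prod_r\tau(\Phi_r-y_r)=\sum_{h\in\mathbb F_p^R}\Big(\prod_r\hat\tau(h_r)\Big)\,e(-h\cdot y/p)\;\mathbb E\,e(h\cdot\Phi/p).\tag{6}$$

The $f_i$ have distinct degrees and $K\ge2$. So the polynomial $h\cdot\Phi$ can be constant only if $h$ is supported on the two coordinates $g$ and $f_Kg$. In that case $h\cdot\Phi=0$ and $h\cdot y=0$, and the term in (6) is nonnegative. The term $h=0$ is at least $(\eta/4)^R$.

Suppose that $h\cdot\Phi$ is not constant. If it depends only on $a$, apply (W) in $a$. Otherwise the coefficient of some $g^j$ with $j\ge1$ is a nonzero polynomial in $a$. It has at most $K$ roots, and for every other $a$ we apply (W) in $g$. In both cases $|\mathbb E\,e(h\cdot\Phi/p)|\le2K/\sqrt p$.

Thus (6) is at least $(\eta/4)^R-2K/\sqrt p$. This is positive, because $R\log_2(4/\eta)=O(m^{9/10})$. A pair $(a,g)$ at which the product is positive satisfies (5), which proves the claim.

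Choose representatives with $|a-p/2|\le\eta p$ and $|g|\le\eta p$. Then $a+gt+x\in I$ for $0\le t,x\le X$.

For (a), give $f_D(a)g^D$ the target $\delta$ and set all other free targets to $0$. Then $g\ne0$, since $\delta>\eta$. Now use

$$f(a+gy)=f(a)+\sum_{i\ge1}f_i(a)g^iy^i .$$

For (b), give $f_{i+1}(a)g$ the target $\theta_i/(i+1)$ for $0\le i\le K-2$, and set all other free targets to $0$. Now use

$$f(a+gt+x)-f(a+x)=\sum_{1\le j\le i\le K}\binom ij f_i(a)g^j\,t^jx^{i-j}.$$

In both cases the errors in (5) are multiplied by integers. They total at most $2\eta(2X)^K$, which is at most $1/X$ for large $m$ since $2/5>1/4+1/8$. □

### 5.2 Hardness over Progressions

A single pattern $\delta y^D$ contains all the polynomials of Section 4 along its subprogressions. Only its location has to be supplied as advice.

**Theorem 2.** *There is a constant $c_1$ with the following property. Let $p$ be a prime with $m\ge s^{c_1}$ bits, and let $f$ be any seed of degree $K\le m^{1/4}$. Given $O(m)$ bits of advice that depend only on $p$, $f$ and $s$, a deterministic algorithm running in time polynomial in $m$ computes $C$ for every instance of length at most $s$,*

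*(a) if $K\ge2$, from two exact sums of the signs of $f$ over progressions;*

*(b) if $K\ge3$, from one sum of the phases of $f$ over a progression of $N$ terms, known within $\sqrt N$.*

PROOF. Let $D=2$ in case (a) and $D=3$ in case (b). With $\lambda$ as in Section 4.4, put

$$B=2^{7\lambda},\qquad G=2^{24\lambda},\qquad\delta=G^{-D}.$$

Choose $c_1$ so that $X\ge2^{72\lambda}$. The advice is the pair $(a,g)$ of Lemma 4(a).

Let $P$ be one of the polynomials of Proposition 2 or 3. Lemma 2, with $\rho=d=D$ and $H=2^\lambda$, gives $t>0$ such that $t^{1/D}\le12B$ and

$$\|t(1+x/B)^D-P(x)\|=O(2^{-3\lambda})\qquad(0\le x<N).$$

Let $b=\lceil Gt^{1/D}/B\rceil\ge1$ and $t'=(Bb/G)^D$. Then $0\le t'^{1/D}-t^{1/D}\le B/G$, so

$$|t'-t|=O(B^3/G)=O(2^{-3\lambda}).$$

The integers $y_x=b(B+x)$ are $O(BG)$, hence at most $X$. They satisfy $\delta y_x^D=t'(1+x/B)^D$. On the progression $z_x=a+gy_x$, Lemma 4(a) now gives $\|f(z_x)/p-P(x)\|=O(2^{-3\lambda})$. So (4) holds, and $C$ is recovered as in Section 4.4. □

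**Corollary 1.** *Assume that #P does not have polynomial-size circuits. Over progressions, no seed sequence with $2\le\deg f_m\le m^{1/4}$ has fast range-summable signs. No seed sequence with $3\le\deg f_m\le m^{1/4}$ has fast range-summable phases, even with error $\sqrt N$.*

PROOF. Take $m=\lceil s^{c_1}\rceil$, wire in the advice, and answer the queries with the assumed circuit. □

Under this assumption, Proposition 1 and Corollary 1 classify all seed sequences of constant degree. Whether such a sequence is fast range-summable over progressions depends on its degree alone.

## 6. ARBITRARY SEEDS OVER INTERVALS

Changing the step of a progression rescales the leading coefficient of $f$, but moving an interval leaves it unchanged. Lemma 4(b) accordingly gives us only functions $\omega(x)+P(x)$, where we choose $P$ and have no control over $\omega(x)=f(a+x)/p$.

We do not try to cancel $\omega$. Instead, we combine interval sums so that every $x$ outside a chosen set cancels, whatever $\omega(x)$ may be. The sets we can isolate in this way are defined by congruence conditions modulo small primes. We must therefore show first that such sets can encode a hard problem.

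### 6.1 Sieving by Small Primes

A *sieve problem* consists of integers $N,z$ and a set $L_\ell\subseteq\mathbb Z/\ell$ for each odd prime $\ell\le z$. Its *survivors* are the integers $0\le x<N$ with $x\bmod\ell\in L_\ell$ for all these primes.

**Proposition 4.** *A randomized polynomial-time algorithm maps an instance to a sieve problem with $z$ polynomial in $s$. With probability at least $9/10$, the number of survivors is exactly $C$.*

We use Gauss's method of exclusion, which recognizes squares by their residues. To our recollection, Patterson [15] already related general sieve problems to NP-completeness. We need a version that preserves counts and has small moduli. The obstacle is that a non-square might be a square modulo every small prime. We adapt Linnik's large sieve argument [12] to show that such numbers are rare, and then use the freedom in Lemma 3 to avoid them.

PROOF. Put $Y=2^{2s}$, $Z=8nY$ and $D_0=Z^{5n}$. Let $q_j$ be the least power of $\ell_j$ that is at least $D_0^4$. Choose the $u_j$ independently and uniformly among the integers prime to $q_j$ that satisfy (1). They range over an interval of length $4q_j/Z$ inside $(0,q_j/2)$, and each has at least $q_j/Z$ possible values. Take $M,c,J$ from Lemma 3. Of these, only $c$ is random. Set

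$$\Lambda=\lceil\log_2(4M^2)\rceil,\qquad z=\Lambda^{20}.$$

Call an integer $w>0$ a *candidate* if $w\equiv c\pmod M$ and $\sqrt w\in J$. The candidates form a progression $w_*+Mx$, $0\le x<N$. Let $L_\ell$ consist of the residues $x$ for which $w_*+Mx$ is a square, possibly zero, modulo $\ell$. By Lemma 3, exactly $C$ candidates are perfect squares, and all of them survive. It remains to bound the probability that another candidate survives.

*Step 1: few squarefree parts are possible.* Suppose that $w=Dv^2\le4M^2$ survives, where $v\ge1$ and $D>1$ is squarefree. Then $\left(\frac D\ell\right)=1$ for every odd prime $\ell\le z$ that does not divide $w$. At most $\Lambda$ primes divide $w$. With $\pi_0$ the number of odd primes up to $z$, it follows that

$$\sum_{\ell\le z,\ \ell\text{ odd}}\Big(\frac D\ell\Big)\ge\pi_0-2\Lambda\ge\pi_0/2 .$$

Call a squarefree $D\in(1,4M^2]$ *exceptional* if this sum is at least $\pi_0/2$. This notion does not depend on the $u_j$.

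Let $E(U)$ count the exceptional $D\le U$, where $1\le U\le4M^2$. These $D$ give distinct primitive characters $\chi_D$ of modulus at most $4U$, with $\chi_D(\ell)=\left(\frac D\ell\right)$ at odd primes. Let $r$ be the least integer with $z^r\ge16U^2$, so that $1\le r\le\Lambda$. Expand

$$\Big(\sum_{\ell}\chi(\ell)\Big)^r=\sum_{h\le z^r}a_h\chi(h).$$

Here $\sum_ha_h=\pi_0^r$ and $0\le a_h\le r^r$. By (LS),

$$E(U)\,(\pi_0/2)^{2r}\le2z^rr^r\pi_0^r .$$

Since $z/\pi_0=O(\log\Lambda)$, we have $4rz/\pi_0\le\Lambda^2=z^{1/10}$. Therefore

$$E(U)\le2\,(4rz/\pi_0)^r\le2\,(16U^2z)^{1/10}\le3\Lambda^2U^{1/5}.$$

Summing over dyadic ranges gives, for every $U\ge1$,

$$\sum_{D>U,\ D\text{ exceptional}}D^{-1/2}=O(\Lambda^2U^{-3/10}).\tag{7}$$

*Step 2: large $D$.* A prescribed value of $c$ determines each $u_j$ up to sign modulo $q_j$. Since $0<u_j<q_j/2$, it determines $u_j$. Each value of $c$ thus has probability at most $Z^n/M$. For a given $D$ there are at most $2M/\sqrt D$ choices of $v$. By (7), the probability that some $Dv^2$ with exceptional $D>D_0$ is a candidate is

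$$O(Z^n\Lambda^2D_0^{-3/10})=O(\Lambda^2Z^{-n/2})=O(\Lambda^22^{-s}).$$

*Step 3: small $D$.* Fix an exceptional $D\le D_0$. The congruence $Dv^2\equiv c$ has no solution unless $D$ is the square of a unit modulo $M$. In that case fix $\kappa$, independently of the $u_j$, with $\kappa^2D\equiv1\pmod M$. If $Dv^2$ is a candidate, then for some signs $\varepsilon_j$,

$$v/M\equiv\sum_j\varepsilon_j\kappa u_j/q_j\pmod1 .$$

Moreover $v/M$ lies in a fixed interval of length $\mu_D=1/(Y\sqrt D)$.

Fix the signs and $u_2,\dots,u_n$. Then $u_1$ must be the first coordinate of a point of the lattice

$$\Gamma=\{(u,y)\in\mathbb Z^2:\ y\equiv\varepsilon_1\kappa u\pmod{q_1}\}$$

in a fixed rectangle with sides $4q_1/Z$ and $\mu_Dq_1$.

The determinant of $\Gamma$ is $q_1$. For a nonzero $(u,y)\in\Gamma$, the integer $Dy^2-u^2$ is a multiple of $q_1$, and it is nonzero because $D$ is not a square. Every nonzero vector therefore has length at least $\sqrt{q_1/D}$. The lengths of a reduced basis have product at most $2q_1$, so each is at most $2\sqrt{q_1D}$. The corresponding fundamental cell has diameter at most $4\sqrt{q_1D}$. Since $q_1\ge D_0^4$, this is less than both sides of the rectangle.

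The cells based at lattice points of the rectangle thus lie in a rectangle of nine times its area. So there are at most $36\mu_Dq_1/Z$ such points, and the conditional probability is at most $36\mu_D$. Sum over the $2^n$ sign vectors and use (7) with $U=1$. The exceptional $D\le D_0$ contribute

$$O(2^n\Lambda^2/Y)=O(\Lambda^22^{-s}).$$

Since $\Lambda$ is polynomial in $s$, the total failure probability is less than $1/10$. □

### 6.2 Hardness over Intervals

We can now prove the main result.

**Theorem 3.** *There is a constant $c_2$ with the following property. Let $p$ be an $m$-bit prime, and let $f$ be any seed with $s^{c_2}\le\deg f\le m^{1/4}$. Given $O(m)$ bits of advice that depend only on $p$, $f$ and $s$, a randomized algorithm running in time polynomial in $m$ does the following for every instance of length at most $s$, with probability at least $9/10$.*

*(a) It computes $C\bmod2$ from exact interval sums of the signs of $f$.*

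*(b) It distinguishes $C=0$ from $C=1$ from interval sums of the phases of $f$, known within $1/4$.*

PROOF. Choose an integer polynomial $\lambda=\lambda(s)\ge s$ such that the sieve problems of Proposition 4 have $N\le2^\lambda$ and $z\le\lambda$. Let $R$ be the power of two in $(\lambda,2\lambda]$, and put

$$d=9\lambda^3,\qquad B=2^{\lambda(d+4)},\qquad\mu=2^{-2\lambda}.$$

Choose $c_2$ so that $K=\deg f\ge\lambda^{16}$. Then $d\le K-2$ and $X\ge2^{\sqrt K}\ge B^{d+1}$.

*The advice.* Apply Lemma 4(b) with $\theta_i=B^{-i-1}$ for $i\le d$ and $\theta_i=0$ for $i>d$. Let $a,g$ be the resulting integers, and put $\omega(x)=f(a+x)/p$.

We also choose a multiple $\gamma\in[0,1]$ of $\mu$ such that

$$\operatorname{dist}\big(\omega(x)+\gamma,\ R^{-1}\mathbb Z\big)>\mu\qquad(0\le x<2^\lambda).\tag{8}$$

To see that it exists, note that the real $\gamma\in[0,1)$ for which one of these distances is at most $2\mu$ have measure at most $4R\mu2^\lambda<1$. Take any other $\gamma$ and round it. The advice is $(a,g,\gamma)$.

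*Writing a polynomial into the position of an interval.* Given a rational polynomial $P(x)=\sum_{i\le d}c_ix^i$, let

$$t(P)=\sum_{i\le d}\lfloor B\{c_i\}\rfloor B^i<B^{d+1}\le X .$$

The numbers $\{t(P)\theta_i\}$ and $\{c_i\}$ have the same first digit in base $B$, so they differ by at most $1/B$. For $0\le x<2^\lambda$, Lemma 4(b) gives

$$\Big\|\frac{f(a+g\,t(P)+x)}p-\omega(x)-P(x)\Big\|\le\frac1X+\frac{(d+1)2^{\lambda d}}B\le2^{-3\lambda}.\tag{9}$$

*The queries.* Run Proposition 4. Let $v(x)$ be the number of odd primes $\ell\le z$ with $x\bmod\ell\notin L_\ell$. Then $0\le v(x)<R$, and the set of survivors is

$$\mathcal S=\{0\le x<N:\ v(x)=0\}.$$

Apply Lemma 1 with $r=3\lambda$ for each $\ell$ and add the results. This gives a polynomial $V$ of degree at most $d$ with $\|V(x)-v(x)/R\|\le\lambda2^{-3\lambda}$.

For $0\le j<R$, let $a_j=a+g\,t(jV+\gamma)$, and query the sum $S_j$ over the interval $[a_j,a_j+N)\subseteq I$. By (9),

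$$\Big\|\frac{f(a_j+x)}p-\omega(x)-\gamma-\frac{j\,v(x)}R\Big\|\le(1+R\lambda)2^{-3\lambda}\le\mu\qquad(0\le x<N).\tag{10}$$

If $x\notin\mathcal S$, then $jv(x)/R$ runs uniformly over a nontrivial subgroup of $R^{-1}\mathbb Z/\mathbb Z$ as $j$ varies. This subgroup contains $1/2$, because $R$ is a power of two. Both $\sigma$ and $e$ change sign under a shift by $1/2$. Hence, for $\psi\in\{\sigma,e\}$,

$$\frac1R\sum_{j=0}^{R-1}\ \sum_{0\le x<N}\psi\Big(\omega(x)+\gamma+\frac{j\,v(x)}R\Big)=\sum_{x\in\mathcal S}\psi(\omega(x)+\gamma).\tag{11}$$

*(a) Signs.* The discontinuities of $\sigma$ lie in $R^{-1}\mathbb Z$. By (8), the error in (10) changes no sign. So $R^{-1}\sum_jS_j$ equals the right side of (11). This is a sum of $|\mathcal S|$ signs, and it is congruent to $|\mathcal S|$ modulo $2$.

*(b) Phases.* By (10), the average of the answers is within $1/4+2\pi N\mu<1/3$ of the right side of (11). That side is $0$ if $\mathcal S$ is empty and has modulus $1$ if $|\mathcal S|=1$.

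Finally, $|\mathcal S|=C$ with probability at least $9/10$. □

**Corollary 2.** *Fix $\epsilon>0$, and consider any seed sequence with $m^\epsilon\le\deg f_m\le m^{1/4}$. If its signs are fast range-summable over intervals, then $\oplus\mathrm P\subseteq\mathrm{P/poly}$ and $\mathrm{NP}\subseteq\mathrm{P/poly}$. If its phases are fast range-summable over intervals with error $1/4$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

PROOF. Take $m=\lceil s^{c_2/\epsilon}\rceil$ in Theorem 3, wire in the advice, and answer the queries with the assumed circuit. Compose with the reductions of Section 2.3, noting that the parity of $C$ also distinguishes $C=0$ from $C=1$. Repetition makes the error exponentially small, after which the random bits can be fixed [1]. □

## 7. CONCLUSIONS

In the ranges of degrees covered here, and under standard assumptions about circuit size, neither a careful choice of seed nor preprocessing into polynomial space makes polynomials over primes fast range-summable. Over progressions the obstruction begins exactly at degree $2$ for signs and at degree $3$ for phases. Over intervals it holds for all seeds of degree between $m^\epsilon$ and $m^{1/4}$. This supports the search in [16] for other generating schemes when the input consists of ranges. The results are asymptotic and make no claim about a particular word size.

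Three questions remain open. The first is whether a *typical* seed of constant degree is hard over intervals. Theorem 1 covers only specially chosen seeds, while the sieve in Section 6 needs a growing degree. The second is whether the upper limit $m^{1/4}$, which comes from Lemma 4 and which we have not optimized, can be removed. The third is whether the advice can be computed efficiently from the seed, which would make the reductions uniform.
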